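\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\tf}{\mathfrak{t}}
\newcommand{\gf}{\mathfrak{g}}
\newcommand{\kf}{\mathfrak{k}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\mathrm{tr}}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\title{Isolated spikes determine a band-limited operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
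\maketitle

\begin{abstract}
Suppose that an imaging system is probed with point sources, one at a time, and that
their positions and weights are unknown. Of the system we only know that it is linear,
band-limited and injective on its band. Can it be calibrated with no model for its
impulse responses? We show that it can in dimension $D\geq 2$, when the band is a large
ball containing $P$ frequencies. Up to a scale factor and a rigid motion, $P+D+3$
generic spikes determine the operator, the positions and the weights. The count is
sharp to within one spike: $P+D+2$ spikes leave finitely many solutions and $P+D+1$
leave infinitely many, while $P$ are needed even if the sources are known. We also give
a polynomial-time algorithm. Under polynomially small Gaussian noise, it locates
well-spread spikes as accurately as if the operator were known, up to a factor that
depends only on the dimension and on conditioning.
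\end{abstract}

\section{Introduction}

Consider fluorescent molecules that light up one after the other under a microscope.
Between the aperture and the camera, the light may suffer aberrations, cross a diffuser
or travel along a fibre. The image of a molecule then need not be a spot, and the images
of two molecules need not resemble each other. We would like to find where the
molecules are and to calibrate the instrument from these images alone.

In mathematical terms, we observe $\bar A(\bar w_n\delta_{\bar x_n})$ for
$1\leq n\leq N$, where the operator $\bar A$, the weights $\bar w_n$ and the positions
$\bar x_n$ are unknown. Debarnot and Weiss \cite{DW} studied this problem when $\bar A$
belongs to a known subspace, small enough for a single image to reveal the position of
its source. Their work leaves three difficulties.
\begin{enumerate}[label=\alph*)]
\item The subspace has to come from a physical model or an earlier calibration.
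\item The operator is certified only when the weights are known.
\item The sources have to be isolated.
\end{enumerate}
We remove a) and b), and also c) when many frames are available. The only structure
that we keep is the frequency cut-off imposed by the aperture. As is customary in
super-resolution \cite{CF}, the sources live on the torus $\T^D=(\R/2\pi\Z)^D$. Set
\[
\Lambda=\{k\in\Z^D:|k|\leq R\},\qquad P=|\Lambda|,\qquad
v(x)=P^{-1/2}\big(e^{ik\cdot x}\big)_{k\in\Lambda}.
\]
A \emph{band-limited operator} from measures to $\R^M$ has the form
$\mu\mapsto G\int v\,d\mu$, where the columns of $G=(g_k)_{k\in\Lambda}\in\Cx^{M\times P}$
satisfy $g_{-k}=\overline{g_k}$. We identify the operator with $G$.

\begin{assumption}[The operator]\label{ass:op}
We have $D\geq2$ and $R\geq R_0(D)$, a sufficiently large constant. The operator
$\bar G$ is band-limited and has rank $P$.
\end{assumption}

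\begin{assumption}[The observations]\label{ass:obs}
For nonzero real weights $\bar w_n$, positions $\bar x_n\in\T^D$ and noise vectors
$b_n\in\R^M$, we observe
\begin{equation}\label{eq:model}
y_n=\bar w_n\bar Gv(\bar x_n)+b_n,\qquad 1\leq n\leq N.
\end{equation}
\end{assumption}

All $MP$ real parameters of $\bar G$ are unknown. We assume no shift invariance, no
locality and no randomness. Even the arrangement of the pixels is unknown.

\subsection{Our contribution}

\begin{itemize}
\item Theorem \ref{thm:count} states that $P+D+3$ generic spikes determine all the
unknowns, up to scale and rigid motion, and that $P+D+1$ do not. In the plane, not
knowing the sources thus costs four or five extra images, however large the bandwidth.
\item Theorem \ref{thm:algo} gives a stable polynomial-time recovery algorithm, which
needs no initial guess.
\item Theorem \ref{thm:accuracy} shows that one Gauss--Newton step then locates the
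spikes with an error of order $\sigma/R$ at a small noise level $\sigma$. This is the
order of the Cram\'er--Rao bound for a \emph{known} operator.
\item Corollary \ref{cor:dense} extends the recovery of the operator to overlapping
spikes, at any density and any Gaussian noise level.
\end{itemize}

These results have limits. The field of view is periodic, the cut-off is exact, and
injectivity requires $M\geq P$. The sources must cover the field for the noise bounds to
apply, and these bounds degrade polynomially with the conditioning of $\bar G$. The
exponents in the noise tolerance are not optimized, and we report no experiments. When
a small subspace is available, the method of \cite{DW} needs far fewer spikes. Finally,
we do not know whether $P+D+2$ spikes already give uniqueness.

\subsection{Related works}

\paragraph{Structured unknown operators}
Guarantees for blind problems are available for filters in a known subspace
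\cite{ARR,Chi}, and for unknown sensor gains or an unknown convolution kernel with
several snapshots \cite{LLB,ELT,KL}. In our notation, these models have a diagonal $G$.
Space-varying operators are covered by \cite{DW} under the subspace condition above, and
are estimated with a trained network in \cite{DeepBlur}. In imaging through scattering
media, sources are located from the shifts between neighbouring speckle patterns
\cite{Zhu,BP}, which requires local shift invariance. We are not aware of an earlier
sharp spike count or optimal localization bound for an arbitrary matrix $G$.

\paragraph{Varieties through points}
The noiseless images lie on an unknown linear image of a toric variety. For $D=1$ this
is a rational normal curve. It is classical that $P+2$ points determine it \cite{EP},
and the recovery of the points' parameters is the attack of \cite{SS} on Reed--Solomon
cryptosystems. The automorphisms and projective equivalences of toric varieties are
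known \cite{Dem,KS}. They describe the ambiguity that remains once the \emph{whole}
variety is given. Our main task is to show that a nearly minimal number of points
determines the variety. This is a uniqueness counterpart of the interpolation problems
of \cite{LP}. Our degeneration is in the spirit of \cite{Hir,Dra}, and passing from
finiteness to uniqueness with one more point is a familiar principle, see e.g.\
\cite{MM}.

\paragraph{Learning symmetries}
The idea of parameterizing a variety through its Lie algebra is due to \cite{GHPS}. It
is used in \cite{KV} to detect toric ideals in exact arithmetic. The works \cite{CMP,ET}
estimate Lie algebras and orbits from point clouds through estimated tangent spaces, and
\cite{ET} proves robustness in Hausdorff and Wasserstein distances. The range of a
fourth-order cumulant is a standard tool in source separation \cite{FOOBI}. Our algorithm
combines these ideas. What we add is a Korn-type inequality, Proposition \ref{prop:korn},
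which gives both polynomial stability and the optimal order of accuracy.

\section{Preliminaries}

The proofs are gathered in Section \ref{sec:proofs}.

\subsection{Notation}

Short bars mark true values, hats mark estimates, and $\overline{S}$ is the complex
conjugate of $S$. The letters $c,C$ denote positive constants that depend only on $D$
and may change from line to line. The measure $dx$ on $\T^D$ has mass one, and $(e_d)$
is the canonical basis of $\Z^D$. A property is \emph{generic} if it holds outside a
proper algebraic subset.

A \emph{rigid motion} of $\T^D$ is a map $\psi(x)=Qx+\tau$, where $Q$ is a signed
permutation matrix. Two operators $G',G$ are \emph{equivalent} if
\[
G'v(x)=s\,Gv(\psi(x))\quad\text{for all }x,
\]
for a real scale $s\neq0$ and a rigid motion $\psi$. Two triples $(G',w',X')$ and
$(G,w,X)$ are equivalent if moreover $w_n=sw'_n$ and $x_n=\psi(x'_n)$ for all $n$.
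Equivalent triples produce the same data.

\subsection{A further assumption}

The results on noise involve a positive measure $\rho$ on $\T^D$, which describes where
the sources are, and a number $\kappa\geq1$.

\begin{assumption}[Conditioning]\label{ass:cond}
The singular values of $\bar G$ lie in $[\kappa^{-1},\kappa]$, and every trigonometric
polynomial $f$ with frequencies in $\Lambda+\Lambda$ satisfies
\begin{equation}\label{eq:MZ}
\kappa^{-1}\int|f|^2dx\leq\int|f|^2d\rho\leq\kappa\int|f|^2dx.
\end{equation}
\end{assumption}

Inequality \eqref{eq:MZ} holds if $\rho$ has a density between $\kappa^{-1}$ and
$\kappa$. It holds with $\kappa=1$ for the empirical measure of a regular grid of
$(4\lfloor R\rfloor+1)^D=O(P)$ points. By the matrix Chernoff inequality \cite{Tropp},
it also holds with $\kappa=2$ and high probability for $N\geq CP\log P$ independent
uniform points.

\subsection{Some intuition on the role of the band}

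The analysis of \cite{DW} rests on the angle between the spaces of possible responses
at two positions. Here both spaces are $\R^M$, so one image says nothing about its
source. The information lies in the linear relations between the images. These are the
relations between the vectors $\bar w_nv(\bar x_n)$, whatever $\bar G$ is.

The relations do not always suffice. Take $D=1$, $R$ an integer, $z=e^{ix}$ and
$0<a<1$. For $|k|\leq R$, the function
\[
|1-az|^{2R}\Big(\frac{z-a}{1-az}\Big)^k=z^{-R}(z-a)^{R+k}(1-az)^{R-k}
\]
has its frequencies in $[-R,R]$. A M\"obius distortion of the positions can therefore be
absorbed in the weights and the operator, for any number of spikes. The same happens on
each axis for a square band. A round band behaves differently, because the frequencies
that a shift pushes out of it are never concentrated near a hyperplane.

\begin{proposition}[A Korn-type inequality]\label{prop:korn}
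Let $D\geq2$ and $R\geq R_0(D)$. For every $m\in\Z^D$ with $0<|m|\leq2R$ and every affine
function $\ell:\R^D\to\Cx$,
\[
\sum_{k\in\Lambda,\ k+m\notin\Lambda}|\ell(k)|^2\geq
c\,\frac{|m|}{R}\sum_{k\in\Lambda}|\ell(k)|^2.
\]
\end{proposition}

To count spikes, we linearize the problem. For $z\in(\Cx^*)^D$ let
$u(z)=(z^k)_{k\in\Lambda}$. Let $\tf$ be the space of matrices
$\mathrm{diag}(\ell(k))_{k\in\Lambda}$ with $\ell$ affine. It has dimension $D+1$ and
generates the scalings and translations. The space $\Tc(z)=\tf\,u(z)$ consists of the
first-order changes of a spike when its weight and position vary. For
$Z=(z_1,\dots,z_N)$, the changes of the operator that the spikes can compensate form
the space
\[
\Kc(Z)=\{H\in\Cx^{\Lambda\times\Lambda}:Hu(z_n)\in\Tc(z_n)\text{ for all }n\}
\supseteq\tf.
\]
The next statement is the technical core of the paper.

\begin{proposition}[Infinitesimal rigidity]\label{prop:rigid}
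Let $D\geq2$, $R\geq R_0(D)$ and $N=P+D+2$. Then $\Kc(Z)=\tf$ for generic $Z$.
\end{proposition}

\section{Main results}

\subsection{The number of spikes}

A \emph{solution} is a triple $(G,w,X)$ with $G$ band-limited, of any rank, and
$y_n=w_nGv(x_n)$ for all $n$.

\begin{theorem}[Exact recovery]\label{thm:count}
Under Assumptions \ref{ass:op} and \ref{ass:obs} with $b_n=0$, the following holds for
almost every $\bar X\in(\T^D)^N$, simultaneously for all $\bar G$ and $\bar w$.
\begin{enumerate}[label=\roman*)]
\item If $N\geq P+D+3$, every solution is equivalent to $(\bar G,\bar w,\bar X)$.
\item If $N=P+D+2$, there are finitely many solutions up to equivalence.
\item If $N\leq P+D+1$, there are uncountably many solutions whose operators are
pairwise inequivalent.
\end{enumerate}
\end{theorem}

\subsection{A recovery algorithm}\label{sec:algo}

The input is an approximation of the tensor
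\begin{equation}\label{eq:F}
F=\int(\bar Gv(x))^{\otimes4}\,d\rho(x),
\end{equation}
where $\rho$ is unknown. The algorithm finds the generators of the translations, and
then builds the columns of the operator one frequency at a time. A kernel or a range of
stated dimension always means the corresponding singular subspace of that dimension.

\begin{description}
\item[Step 1.] Contract the last two indices of $F$ and compute the $P$-dimensional range
of the resulting matrix. Work in real orthonormal coordinates on it, so that $M=P$.

\item[Step 2.] View $F$ as a $P^2\times P^2$ matrix and compute its range $\Sc$, of
dimension $|\Lambda+\Lambda|$. Regard $\Sc$ as a space of complex $P\times P$ matrices,
with orthogonal projector $\Pi$.

\item[Step 3.] Compute the $D$-dimensional kernel of the map
\[
H\in\R^{P\times P}\mapsto\big(\tr H,\ (\Id-\Pi)(H\otimes\Id+\Id\otimes H)\Pi\big).
\]
Take a basis of it with $-\tr(H_dH_{d'})=\delta_{dd'}\sum_{k\in\Lambda}k_1^2$.

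\item[Step 4.] Compute the $2D$-dimensional kernel of $\Id+\sum_dH_d^2$, and compress
$\sum_d\theta_dH_d$ to it. Choose $\theta$ to maximize the least distance between the
eigenvalues, among the points of a fine net of the unit sphere that depends only on $D$.
Let $q_1,\dots,q_D$ be unit eigenvectors for the eigenvalues with positive imaginary
part. Replace each $H_d$ by $\sum_{d'}\mathrm{Im}(q_d^*H_{d'}q_d)H_{d'}$.

\item[Step 5.] For $m\in\{0,e_1,\dots,e_D\}$, take a unit vector $S_m$ in the
one-dimensional kernel of
\[
S\mapsto\big((\Id-\Pi)S,\ (H_dS+SH_d^T-im_dS)_{1\leq d\leq D}\big).
\]
Let $U_d$ be the positive multiple of $S_{e_d}S_0^{-1}$ with
$\tr(U_d\overline{U_d})=|\Lambda\cap(\Lambda+e_d)|$.

\item[Step 6.] Take a real unit vector $\hat g_0$ in the one-dimensional common kernel of
the $H_d$. Return $\hat g_k=U_1^{k_1}\cdots U_D^{k_D}\hat g_0$, where a negative power of
$U_d$ stands for the corresponding positive power of $\overline{U_d}$.
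\end{description}

This amounts to a bounded number of spectral decompositions and polynomially many
products of matrices of size polynomial in $M$.

\begin{theorem}[Stability of the operator estimate]\label{thm:algo}
Under Assumptions \ref{ass:op} and \ref{ass:cond}, let the input $\hat F$ satisfy
$\|\hat F-F\|_F\leq\epsilon\leq(\kappa M)^{-C}$. Then the output satisfies
\[
\|\hat G-G'\|_F\leq(\kappa M)^C\epsilon
\]
for an operator $G'$ equivalent to $\bar G$, with a scale $|s|\in[\kappa^{-1},\kappa]$.
\end{theorem}

\subsection{Estimating the locations and the weights}

Run the algorithm on $\hat F=\frac1N\sum_ny_n^{\otimes4}$ and call its output $G^0$. The
vector $f_n=\sqrt P\,(G^0)^+y_n$ estimates $(w_ne^{ik\cdot x_n})_k$, so we set
\[
w_n^0=f_{n,0},\qquad x^0_{n,d}=\arg(f_{n,e_d}/f_{n,0}).
\]
From this point, take one Gauss--Newton step for $\sum_n\|y_n-w_nGv(x_n)\|_2^2$ in the
variables $(G,\log|w|,X)$, with the increments of $\log|w_n|$ and of $x_n$ constrained to
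sum to zero over $n$.

\begin{theorem}[Accuracy under white Gaussian noise]\label{thm:accuracy}
Let Assumptions \ref{ass:op}, \ref{ass:obs} and \ref{ass:cond} hold with
$\rho=\frac1N\sum_n\delta_{\bar x_n}$ and $|\bar w_n|\in[\kappa^{-1},\kappa]$. Let the
$b_n$ be independent with law $\Nc(0,\sigma^2\Id)$ and $\sigma\leq(\kappa MN)^{-C}$. With
probability at least $1-3e^{-N/R}$, the result is equivalent to a triple
$(\hat G,\hat w,\hat X)$ such that
\begin{align}
\frac1N\sum_{n=1}^N\Big(R^2|\hat x_n-\bar x_n|^2+|\hat w_n/\bar w_n-1|^2\Big)
&\leq C\kappa^6\sigma^2,\label{eq:loc}\\
\int\|(\hat G-\bar G)v(x)\|_2^2\,dx&\leq C\kappa^9\sigma^2\Big(1+\frac{MP}N\Big).
\label{eq:oper}
\end{align}
\end{theorem}

If $\bar G$ and $\bar w$ are known, the Fisher information on a coordinate of $\bar x_n$
is at most $\kappa^4R^2/\sigma^2$. If $\bar X$ and $\bar w$ are known, an unbiased
estimator of the operator has mean square error at least $\kappa^{-2}\sigma^2MP/N$. For
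bounded $\kappa$, the bound \eqref{eq:loc} thus has the same order as in the non-blind
problem, and so has \eqref{eq:oper} when $N\leq MP$.

\subsection{The case of overlapping spikes}

Suppose now that we observe $N$ independent frames with the law of
$y=\sum_jw_j\bar Gv(x_j)+b$. Here $(x_j,w_j)$ is a Poisson process on
$\T^D\times[-\kappa,\kappa]$ with an unknown intensity $\nu$ of mass $\lambda\geq1$. The
noise $b$ is an independent Gaussian vector, with unknown mean and unknown covariance of
norm at most $\sigma^2$.

\begin{corollary}\label{cor:dense}
Let Assumptions \ref{ass:op} and \ref{ass:cond} hold with
$\rho(dx)=\lambda^{-1}\int w^4\nu(dx,dw)$, and set $\Gamma=\kappa M\lambda(1+\sigma)$.
Apply the algorithm to the empirical fourth cumulant of the frames. If $0<\eta<1$ and
$\eta N\geq\Gamma^C$, then with probability at least $1-\eta$,
\[
\|\hat G-G'\|_F\leq\Gamma^C(\eta N)^{-1/2}
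\]
for an operator $G'$ as in Theorem \ref{thm:algo}.
\end{corollary}

By comparison, only a fraction $\lambda e^{-\lambda}$ of the frames contain exactly one
source.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:korn}}

Normalize $\ell$ so that $\sup_{|\xi|\leq R}|\ell(\xi)|=1$. Then $\ell$ is
$1/R$-Lipschitz and $\sum_\Lambda|\ell|^2\leq CR^D$. Since $D\geq2$, the cap
$\{\xi:|\xi|=1,\ \xi\cdot m\geq|m|/2\}$ lies in no hyperplane. By equivalence of norms on
affine functions, it contains a point $\xi$ with $|\ell(R\xi)|\geq4\delta$, where
$\delta>0$ depends only on $D$. Hence $|\ell|\geq\delta$ within distance $3\delta R$ of
$R\xi$.

For large $R$, at least $cR^D$ points $k\in\Lambda$ lie within $\delta R$ of $R\xi$. Send
each of them to the last point $k+nm$, $n\geq0$, that belongs to $\Lambda$. The scalar
product with $\xi$ starts above $(1-\delta)R$, grows by at least $|m|/2$ at each step and
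stays at most $R$. So $n|m|\leq2\delta R$. The last point is therefore within $3\delta R$
of $R\xi$, and it has at most $1+2\delta R/|m|\leq CR/|m|$ preimages. We obtain
$c|m|R^{D-1}$ points $k\in\Lambda$ with $k+m\notin\Lambda$ and $|\ell(k)|\geq\delta$.
\qed

\subsection{Proof of Proposition \ref{prop:rigid}}

We use two facts repeatedly. First, the dimension of a kernel is upper semicontinuous.
An upper bound at one value of the parameters, or in a limit, therefore holds
generically. Second, the vectors $u(z)$ span $\Cx^\Lambda$. So generic vectors $u(z_n)$
are independent modulo any fixed subspace, as long as the dimension allows it. In
particular:
\begin{itemize}
\item[(R)] For $P+r$ generic points, a relation $\sum_nb_nu(z_n)=0$ can be prescribed
freely on any $r$ indices, and is determined by these values.
\end{itemize}

Let $\gf$ be the space of matrices $H$ of the form
\[
(Hu(z))_k=(\alpha(z)+\beta(z)\cdot k)\,z^k.
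\]
For $D\geq2$ we take $\alpha$ and $\beta$ constant, so that $\gf=\tf$. For $D=1$ we take
\begin{equation}\label{eq:moebius}
\beta=\lambda_1+\lambda_+z+\lambda_-z^{-1},\qquad
\alpha=\lambda_0-\lfloor R\rfloor(\lambda_+z-\lambda_-z^{-1}),
\end{equation}
with four free coefficients. We call $(\alpha,\beta)$ the \emph{symbol} of $H$. Clearly
$\gf\subseteq\Kc(Z)$. We prove two statements together by induction on $D\geq1$, for
large $R$ and generic $Z$.
\begin{itemize}[leftmargin=3.2em]
\item[($\mathrm A_D$)] If $N=P+D+1$, then $\dim\Kc(Z)\leq CR^{D-1}$.
\item[($\mathrm B_D$)] If $N=P+D+2$, then $\Kc(Z)=\gf$.
\end{itemize}

\paragraph{Dimension one}
Take at least $P+2$ distinct points and $H\in\Kc(Z)$. Let $f_k(z)=z^{-k}(Hu(z))_k$. The
Laurent polynomial $f_{k-1}-2f_k+f_{k+1}$ vanishes at all the points, and its exponents
lie among $P+2$ consecutive integers. It is thus zero, and $f_k$ is affine in $k$. The
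coefficient of $z^m$ in $f_k$ is an affine function of $k$ that vanishes when
$k+m\notin\Lambda$. It is zero for $|m|\geq2$, and a multiple of $k\mp\lfloor R\rfloor$
for $m=\pm1$. This is \eqref{eq:moebius}, which proves ($\mathrm A_1$) and
($\mathrm B_1$).

\medskip
Now let $D\geq2$ and $N=P+r$ with $r\in\{D+1,D+2\}$. We cut the band into layers, and
move the points so that the problem splits into one problem per layer.

\paragraph{Step 1: the layers}
Write $k=(j,a)\in\Z^{D-1}\times\Z$ and $L=\lfloor R\rfloor$. The layer $a$, for
$|a|\leq L$, is the lattice ball of radius $R_a=\sqrt{R^2-a^2}$ in $\Z^{D-1}$. Let $P_a$
be its cardinality and $V_a$ its coordinate space. Let $u_a,\Tc_a,\Kc_a,\gf_a$ be the
objects attached to it in dimension $D-1$.

Fix a radius $R_*$, depending only on $D$, above which ($\mathrm A_{D-1}$) and
($\mathrm B_{D-1}$) hold, the ball has at least $D+5$ points, and the bound in
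($\mathrm A_{D-1}$) is at most a third of its cardinality. For large $R$, all layers with
$|a|<L$ have $R_a\geq\sqrt R\geq R_*$. Set $L'=L$ if $R_L\geq R_*$, and $L'=L-1$
otherwise. In the second case $P_L\leq C$. We call the layers with $|a|\leq L'$
\emph{kept}. Let $V=\bigoplus_{|a|\leq L}V_a$, and let $\pi$ be the projection onto the sum
$V'$ of the kept layers.

We have $R_{a-1}^2-R_a^2=2a-1$ and $R_{L-2}^2\leq6R$. Therefore, as $R\to\infty$,
\begin{equation}\label{eq:curv}
P_{L-1}-P_L\to\infty,\qquad P_{L-2}-P_{L-1}\to\infty,\qquad P_2/P_0\to1.
\end{equation}

\paragraph{Step 2: the degeneration}
We give each index $n$ a height $h_n$.
\begin{itemize}
\item Between consecutive layers $a$ and $a+1$ we put $r$ \emph{links}, of height
$a+\frac12$.
\item To the layer $a$ we assign $P_a-r$ \emph{inner} indices if $|a|<L$, and $P_a$ if
$|a|=L$.
\item If $|a|<L'$, three of these inner indices are \emph{probes}, of height $a$.
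\item The other inner indices have height $a-\frac14\mathrm{sign}(a)$ if $|a|\geq2$. If
$|a|\leq1$, they are split as evenly as possible between the heights $a\pm\frac14$.
\end{itemize}
There are $P+r$ indices in all. Let $I_a$ consist of the inner indices of the layer $a$
and of the adjacent links. Then $|I_a|=P_a+r$.

From now on $z_n$ denotes a generic point of $(\Cx^*)^{D-1}$. Take $\gamma_n\in\Cx^*$
generic for the links, and $\gamma_n=1$ otherwise. For $t>0$ set
\[
p_n(t)=\sum_{|a|\leq L}t^{\epsilon_n(a)}\gamma_n^a\,u_a(z_n),\qquad
\epsilon_n(a)=(a-h_n)^2-\min_{|a'|\leq L}(a'-h_n)^2.
\]
Up to a scalar, $p_n(t)$ is obtained from $u(z_n,\gamma_nt^{-2h_n})$ by multiplying each
layer $a$ by $t^{a^2}$. This diagonal map commutes with $\tf$. It is thus enough to bound,
for small $t$, the dimension of
\[
\Kc_t=\{H:Hp_n(t)\in\tf\,p_n(t)\text{ for all }n\}.
\]

As $t\to0$, the vector $p_n(t)$ tends to $p_n=\sum_{a:\,n\in I_a}\gamma_n^au_a(z_n)$. A
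family $(c_n)$ is a relation between the $p_n$ exactly when, for every $a$, the family
$(c_n\gamma_n^a)_{n\in I_a}$ is a relation between the $u_a(z_n)$. By (R), a relation on one
set $I_a$ extends uniquely through the links to all the indices. The relations thus form
a space of dimension $r$, and the $p_n$ span $V$. The same holds for the $p_n(t)$ when $t$
is small. Since $\pi$ is injective on $\tf\,p_n(t)$, an element $H$ of $\Kc_t$ is
determined by $\pi H$.

Let $a_1$ and $a_2$ be the nearest and second nearest kept layers to $h_n$. Using the
basis $1,j_1,\dots,j_{D-1},a-a_1$ of affine functions, we see that $\pi\tf\,p_n(t)$
converges to
\[
\Tc_n=\begin{cases}
\tf\,p_n&\text{for a link between two kept layers,}\\
\Tc_a(z_n)\oplus\Cx\big(u_{a+1}(z_n)-u_{a-1}(z_n)\big)&\text{for a probe of the layer }a,\\
\Tc_{a_1}(z_n)\oplus\Cx\,u_{a_2}(z_n)&\text{otherwise.}
\end{cases}
\]

\paragraph{Step 3: the limit system}
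The limit has additional symmetries, which we must follow to the next order. Let $\kf$ be
the space of maps $V\to V'$ that vanish on the layers that are not kept, and act on each
kept $V_a$ by an element of $\gf_a$ with symbol $(\alpha_a,\beta)$, where $\beta$ does not
depend on $a$. Note that $\dim\kf\leq CR$.

Let $H_0\in\kf$. It multiplies the coordinate $(j,a)$ of $\pi p_n(t)$ by
$\alpha_a(z_n)+\beta(z_n)\cdot j$. This multiplier agrees with an affine function of $(j,a)$
on any two chosen layers. If $n$ is not a probe, choose $a_1$ and $a_2$. All the other kept
layers have $\epsilon_n\geq3/2$. For a probe of the layer $a$, choose $a-1$ and $a$. Then
$\epsilon_n(a+1)=1$, and the remaining layers have $\epsilon_n\geq4$. Hence, modulo
$\pi\tf\,p_n(t)$, the vector $t^{-1}H_0p_n(t)$ tends to
\[
q_n(H_0)=\begin{cases}
(\alpha_{a+1}-2\alpha_a+\alpha_{a-1})(z_n)\,u_{a+1}(z_n)&\text{for a probe of the layer }a,\\
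0&\text{otherwise.}
\end{cases}
\]
Write $\pi H=t^{-1}H_0+H_1$ with $H_0\in\kf$ and $H_1\in\kf^\perp$. By semicontinuity,
$\dim\Kc_t$ is, for small $t$, at most the dimension of the space of solutions
$(H_0,H_1)\in\kf\times\kf^\perp$ of
\begin{equation}\label{eq:limit}
H_1p_n+q_n(H_0)\in\Tc_n\qquad\text{for all }n.
\end{equation}

\paragraph{Step 4: one layer}
Fix a kept layer $a$. Let $\pi_a$ be the projection onto $V_a$, and set
$\Ec_n=\pi_a\Tc_n$. This space contains $\pi_aq_n(H_0)$. So \eqref{eq:limit} implies that
$\pi_aH_1$ belongs to
\[
\Nc_a=\{\Phi:V\to V_a\ \text{linear}:\ \Phi p_n\in\Ec_n\text{ for all }n\}.
\]

\begin{lemma}\label{lem:layer}
For generic $(z_n,\gamma_n)$ the following holds.
\begin{enumerate}[label=\roman*)]
\item If $r=D+1$, then $\dim\Nc_a\leq CR^{D-2}$ for $|a|\geq3$, and
$\dim\Nc_a\leq CR^{D-1}$ for $|a|\leq2$.
\item If $r=D+2$, then $\Nc_a=\{H\pi_a:H\in\gf_a\}$.
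\end{enumerate}
\end{lemma}

\begin{proof}
We treat $a\geq0$, the other case being symmetric. For $n\in I_a$ we have
$\Ec_n=\Tc_a(z_n)$. Call an index $n\notin I_a$ with $\Ec_n\neq0$ \emph{upper} if $h_n>a$,
and \emph{lower} if $h_n<a$. Let $\Ec^+$ and $\Ec^-$ be the sums of the corresponding
spaces $\Ec_n$. Choose a link $n_-$ between $a-1$ and $a$, and a link $n_+$ between $a$ and
$a+1$. If $a=L$, there is no upper index and we let $n_+$ be any inner index of $I_a$.

\emph{The lower indices.} They are the inner indices of the layer $a-1$ with height $a-1$
or $a-\frac34$. Each gives the line $\Cx\,u_a(z_n)$. There are three of them if $a\geq3$,
and at most $P_0/2+3$ if $a\leq2$. By \eqref{eq:curv}, their number is at most $2P_a/3$.
In particular these lines are independent.

\emph{The upper indices.} If $a=L'=L-1$, they give $P_L\leq C$ spaces $\Tc_a(z_n)$. These
spaces and $\Tc_a(z_{n_+})$ are independent for large $R$, since values and gradients at a
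bounded number of points can be interpolated by polynomials of bounded degree. In the
other cases each upper index gives the line $\Cx\,u_a(z_n)$, and their number is
\[
\begin{cases}
P_L&\text{if }a=L-1\text{ and }L'=L,\\
P_{L-1}+P_L&\text{if }a=L-2\text{ and }L'=L-1,\\
\text{at most }P_{a+1}-r&\text{for the remaining }a<L.
\end{cases}
\]
By \eqref{eq:curv} this is at most $P_a-D$, while $\dim\Tc_a(z_{n_+})=D$. In all cases,
\begin{equation}\label{eq:indep}
\Tc_a(z_{n_+})\text{ and the upper spaces }\Ec_n\text{ are in direct sum.}
\end{equation}

\emph{Specializing the links.} The space $\Nc_a$ is isomorphic to the space of families
$\phi_n\in\Ec_n$ with $\sum_nc_n\phi_n=0$ for every relation $c$ between the $p_n$.
Parameterize $c$ by the relation $b_n=c_n\gamma_n^a$, $n\in I_a$, between the $u_a(z_n)$.
For an upper index $n$,
\[
c_n=\sum_{l}\mu_{nl}\gamma_lb_l,
\]
where $l$ runs over the links between $a$ and $a+1$. The coefficients $\mu_{nl}$ do not
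depend on the $\gamma$'s of the links of $I_a$.

These coefficients are nonzero. If $n\in I_{a+1}$, this holds because a nonzero relation
on $I_{a+1}$ has at most $r-1$ zeros, by (R). Otherwise $n$ is an inner index of the layer
$L=a+2$. By the same argument, $\mu_{nl}$ is then a linear form with nonzero coefficients
in the generic $\gamma$'s of the last links. For a lower index, the same formula holds with
the links between $a-1$ and $a$, and with $\gamma_l^{-1}$ in place of $\gamma_l$.

Absorb the factor $\gamma_n^{-a}$ into $\phi_n$ for $n\in I_a$. The system is then
polynomial in the $\gamma_l$ of the links above the layer and in the $\gamma_l^{-1}$ of the
links below it. By semicontinuity, we may set these variables to $1$ for $l=n_\pm$ and to
$0$ for the other links. The system becomes
\[
\sum_{n\in I_a}b_n\phi_n+b_{n_+}\phi^++b_{n_-}\phi^-=0
\quad\text{for every relation }b\text{ on }I_a.
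\]
Here $\phi^\pm=\sum_n\mu_{nn_\pm}\phi_n\in\Ec^\pm$, the sum being over the upper or the
lower indices, and $\phi^\pm$ determines its terms. Equivalently, there is a matrix $H$
acting on $V_a$ such that
\begin{equation}\label{eq:block}
Hu_a(z_n)=\phi_n\quad(n\in I_a\setminus\{n_+,n_-\}),\qquad
Hu_a(z_{n_\pm})=\phi_{n_\pm}+\phi^\pm.
\end{equation}
We write $\Kc_a(I)$ for the space $\Kc_a$ of the points with indices in $I$. If
$\phi^-=0$, then $H\in\Kc_a(I_a\setminus\{n_+\})$, and by \eqref{eq:indep} the matrix $H$
determines the whole family $\phi$.

\emph{Case $r=D+1$.} The set $I_a\setminus\{n_+\}$ has $P_a+D$ elements. By
($\mathrm A_{D-1}$), we get $\dim\Nc_a\leq CR^{D-2}+\dim\Ec^-$. This proves i).

\emph{Case $r=D+2$.} Now $I_a\setminus\{n_+,n_-\}$ has $P_a+D$ elements. By
($\mathrm A_{D-1}$) and the choice of $R_*$, the space
\[
W=\Kc_a(I_a\setminus\{n_+,n_-\})\,u_a(z_{n_-})
\]
has dimension at most $P_a/3$. It contains $\Tc_a(z_{n_-})$, and it depends only on the
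points of $I_a$. Since $\Ec^-$ is spanned by at most $2P_a/3$ other generic vectors
$u_a(z_n)$, we have $W\cap\Ec^-=0$. By \eqref{eq:block}, $\phi^-\in W$, so $\phi^-=0$. Then
($\mathrm B_{D-1}$) gives $H\in\gf_a$. Hence $\dim\Nc_a\leq\dim\gf_a$ for generic
parameters. As $\Nc_a$ always contains the maps $H\pi_a$ with $H\in\gf_a$, this proves ii).
\end{proof}

\paragraph{Step 5: gluing the layers}
There are finitely many layers, so the lemma holds generically for all of them at once.
If $r=D+1$, the solutions of \eqref{eq:limit} form a space of dimension at most
$\dim\kf+\sum_a\dim\Nc_a\leq CR^{D-1}$. This is ($\mathrm A_D$).

Let $r=D+2$. By the lemma, $H_1$ is block diagonal, with blocks in $\gf_a$. Let $\beta_a$ be
the second components of their symbols. At a link between two kept layers,
\eqref{eq:limit} gives $\beta_a(z_n)=\beta_{a+1}(z_n)$. The functions $\beta_a$ are
constants if $D\geq3$, and combinations of $z^{-1},1,z$ if $D=2$. As there are at least
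three links, $\beta_a=\beta_{a+1}$. Thus $H_1\in\kf\cap\kf^\perp$, and $H_1=0$.

At a probe, \eqref{eq:limit} now reads $q_n(H_0)\in\Tc_n$. An element of $\Tc_n$ with no
component in $V_{a-1}$ has none in $V_{a+1}$, so $q_n(H_0)=0$. There are three probes,
hence $\alpha_{a+1}-2\alpha_a+\alpha_{a-1}=0$ identically for $|a|<L'$. So $\alpha_a$ is
affine in $a$.

If $D=2$, the function $a\mapsto\lfloor R_a\rfloor$ is even and not constant on the kept
layers. It is therefore not affine, and \eqref{eq:moebius} forces $\lambda_\pm=0$. For
every $D\geq2$, the symbol of $H_0$ is thus independent of $z$, and $H_0\in\pi\tf$. We
conclude that $\dim\Kc_t\leq D+1$, which is ($\mathrm B_D$). \qed

\subsection{Proof of Theorem \ref{thm:count}}

Let $(G,w,X)$ be a solution. After translating both triples, we may assume
$\bar x_1=x_1=0$. Set $z_n=(e^{i\bar x_{n,d}})_d$ and $z'_n=(e^{ix_{n,d}})_d$. For almost
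every $\bar X$, the coordinates of $z_2,\dots,z_N$ are algebraically independent over $\Q$.
Then any $P$ of the vectors $u(z_n)$ are independent.

For $N\geq P$ the data have rank $P$. So $G$ is injective, with the same range as
$\bar G$. Hence $G=\bar Gg$ with $g$ invertible, and
\begin{equation}\label{eq:proj}
w_n\,g\,u(z_n')=\bar w_nu(z_n)\qquad\text{for all }n.
\end{equation}
For $n_0\geq P+2$, let $\iota(z_2,\dots,z_{n_0})$ list the coordinates of the projective
points $[u(z_n)]$, $P+2\leq n\leq n_0$, in the projective frame
$[u(z_1)],\dots,[u(z_{P+1})]$. This is a rational map defined over $\Q$. Two configurations
in general position have the same image exactly when they are projectively equivalent.

\paragraph{Finiteness}
Take $n_0=P+D+2$. Suppose that a tangent vector $(\dot z_n)$, with $\dot z_1=0$, lies in the
kernel of $d\iota$ at a generic point. Differentiating the change of frame gives a matrix
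$H$ such that $Hu(z_n)$ equals the derivative of $u(z_n)$ modulo $u(z_n)$, for all
$n\leq n_0$. By Proposition \ref{prop:rigid}, $H\in\tf$. So $\dot z_{n,d}/z_{n,d}$ does not
depend on $n$, and it vanishes. Thus $d\iota$ is generically injective, and the field
$\mathbb K=\Q(\iota(z))$ has transcendence degree $D(n_0-1)$.

Let $z'$ be any complex configuration with $z'_1=z_1$ and $\iota(z')=\iota(z)$. Its other
$D(n_0-1)$ coordinates generate a field that contains $\mathbb K$, so they are algebraic
over $\mathbb K$. The fibre of $\iota$ is therefore countable. Being constructible, it is
finite. By \eqref{eq:proj}, the configuration $z'$ determines $g$ up to a scalar. This
proves ii).

\paragraph{Uniqueness}
Let $N>n_0$. The first $n_0$ points of both configurations are algebraic over $\mathbb K$.
So a multiple of $g$ has its entries in the algebraic closure $\mathbb K^{\rm alg}$. Let
$\mathcal V$ be the Zariski closure of $\{s\,u(z):s\in\Cx^*,\ z\in(\Cx^*)^D\}$, an
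irreducible cone defined over $\Q$. By \eqref{eq:proj}, $u(z_{n_0+1})\in g\mathcal V$. The
cone $g\mathcal V$ is defined over $\mathbb K^{\rm alg}$, and the coordinates of
$z_{n_0+1}$ are algebraically independent over this field. Hence
$\mathcal V\subseteq g\mathcal V$, and equality holds by dimension.

For $H\in\tf$, the group $g^{-1}e^{tH}g$ then preserves $\mathcal V$, whose tangent space
at $u(z)$ is $\Tc(z)$. So $g^{-1}Hg\,u(z)\in\Tc(z)$ for all $z$, and Proposition
\ref{prop:rigid} gives $g^{-1}\tf g=\tf$. Consequently $g$ permutes the coordinate axes,
which are the joint eigenspaces of $\tf$, and the permutation is an affine map of
$\Lambda$.

This map fixes the barycentre $0$ and preserves $\sum_\Lambda kk^T$, which is a multiple of
the identity. It is thus orthogonal. It sends each $e_d$ to a lattice vector of length
one, so it is a signed permutation. We obtain $(gv(x))_k=s_kv(Qx)_k$ for some numbers $s_k$
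and a signed permutation $Q$. By \eqref{eq:proj} with $n=1$, all the $s_k$ equal
$s=\bar w_1/w_1$. Then \eqref{eq:proj} gives $\bar x_n=Qx_n$ and $\bar w_n=sw_n$ for all
$n$. This proves i).

\paragraph{Non-uniqueness}
By adding spikes, we may assume $N=n_0=P+D+1$. The vectors $v(x)$ lie in a real form of
$\Cx^\Lambda$. So $\iota$ is a real analytic map, defined almost everywhere, from a manifold
of dimension $D(P+D)$ to one of dimension $D(P-1)$. Near almost every point its rank is
constant, and the fibre has dimension at least $D(D+1)$.

Each $X$ in the fibre of $\bar X$ satisfies \eqref{eq:proj} with real weights and a matrix
$g$ that preserves the real form. It therefore gives a solution. If two such solutions have
equivalent operators, their positions differ by a rigid motion, because $x\mapsto[v(x)]$ is
injective. Only finitely many rigid motions fix $x_1=0$. This proves iii). \qed

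\subsection{Proof of Theorem \ref{thm:algo}}

Let $J_m$ be the $\Lambda\times\Lambda$ matrix with entries $1$ where $j+k=m$ and $0$
elsewhere. Then $v(x)v(x)^T=P^{-1}\sum_me^{im\cdot x}J_m$. Let $\mathcal J$ be the span of
the $J_m$.

\begin{lemma}\label{lem:gap}
If $HJ_l+J_lH^T$ is within Frobenius distance $\delta$ of $\mathcal J$ for every
$l\in\Z^D$, then $H$ is within $R^C\delta$ of $\tf$.
\end{lemma}

\begin{proof}
Set $h_m(k)=H_{k,k+m}$ if $k+m\in\Lambda$, and $h_m(k)=0$ otherwise. The entry $(j,k)$ of
$HJ_l+J_lH^T$ is $h_m(j)+h_m(k)$, with $m=l-j-k$. The entries of a matrix in $\mathcal J$
depend only on $j+k$. Comparing the entries $(k+e_d,0)$ and $(k,e_d)$ gives
\[
|h_m(k+e_d)-h_m(k)-h_m(e_d)+h_m(0)|\leq2\delta\qquad(k,\ k+e_d\in\Lambda).
\]
We sum along a shortest lattice path from $0$ to $k$, which stays in $\Lambda$. This shows
that $h_m$ is uniformly within $2DR\delta$ of an affine function $\ell_m$. For
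$0<|m|\leq2R$, we get $|\ell_m(k)|\leq2DR\delta$ whenever $k+m\notin\Lambda$. Proposition
\ref{prop:korn} then bounds $\ell_m$, and so $h_m$, by $R^C\delta$ on $\Lambda$. Hence $H$
is within $R^C\delta$ of $\mathrm{diag}(\ell_0)$.
\end{proof}

Call a quantity \emph{moderate} if it is at most $(\kappa M)^C$. Since $R\leq P\leq M$, the
powers of $R$ and $P$ are moderate. Call a matrix \emph{well-conditioned} if its norm and
the inverse of its least nonzero singular value $s$ are moderate.

Suppose that such a matrix has a kernel of dimension $q$ and is perturbed by $\epsilon$.
Any unit vector in the span of the last $q$ right singular vectors of the perturbed matrix
has an image of norm at most $2\epsilon$ under the original one. It is thus within
$2\epsilon/s$ of the kernel. So the computed orthonormal basis is within a moderate multiple
of $\epsilon$ of some exact one. The same holds for ranges.

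We check that each step is correct on exact data, for any admissible choice of bases, and
that it amplifies errors by a moderate factor. We write $G=(g_k)$ for $\bar G$.

\paragraph{Steps 1 and 2}
The contracted tensor is $\int\|Gv\|_2^2\,(Gv)(Gv)^*d\rho$. By \eqref{eq:MZ}, it lies between
$\kappa^{-3}P^{-1}GG^*$ and $\kappa^3P^{-1}GG^*$. It is well-conditioned, with the same range
as $G$. We may now assume that $G$ is square.

We have $(Gv)(Gv)^T=P^{-1}\sum_me^{im\cdot x}GJ_mG^T$. The $J_m$, $m\in\Lambda+\Lambda$, are
orthogonal, with squared norms between $1$ and $P$. By \eqref{eq:MZ}, the matrix $F$ is
well-conditioned, with range $\Sc=G\mathcal JG^T$.

\paragraph{Step 3}
Let $H_\xi=G\,\mathrm{diag}(ik\cdot\xi)\,G^{-1}$. For $\xi\in\R^D$ this matrix is real and
lies in the kernel. Conversely, suppose that the image of a real $H$ has norm $\delta$. Apply
Lemma \ref{lem:gap} to $G^{-1}HG$, use the trace to remove the constant term, and take real
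parts. This puts $H$ within a moderate multiple of $\delta$ of some $H_\xi$ with $\xi$ real.
The map is thus well-conditioned, with kernel $\{H_\xi:\xi\in\R^D\}$.

Moreover $-\tr(H_\xi H_{\xi'})=\xi\cdot\xi'\sum_\Lambda k_1^2$. This scalar product is
moderately equivalent to the Frobenius one. The normalization is therefore stable, and it
gives $H_d=H_{\xi_d}$ for an orthonormal basis $(\xi_d)$.

\paragraph{Step 4}
We have $\Id+\sum_dH_d^2=G\,\mathrm{diag}(1-|k|^2)G^{-1}$. This matrix is well-conditioned,
and its kernel is spanned by the $g_{\pm e_d}$. The eigenvalues of the compression are
$\pm i$ times the coordinates of $\sum_d\theta_d\xi_d$. A fine enough net contains a $\theta$
for which they are $c$-separated, whatever the basis $(\xi_d)$.

The basis of eigenvectors has a moderate condition number. The eigenvalues therefore move by
a moderate multiple of the error (Bauer--Fike), and the selected $\theta$ has true separation
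at least $c/2$. The resolvent is then moderate on circles of radius $c/4$ around the
eigenvalues, so the spectral projectors and the eigenvectors are stable too.

On exact data, $q_d$ is proportional to $g_{Qe_d}$ for a signed permutation $Q$. Hence
$\mathrm{Im}(q_d^*H_{d'}q_d)=Qe_d\cdot\xi_{d'}$, and the new $H_d$ is $H_{Qe_d}$. After
replacing $G$ by the equivalent operator $(g_{Qk})_k$, we have $H_dg_k=ik_dg_k$.

\paragraph{Step 5}
Write $S=GS'G^T$. In the variable $S'$, the map $S\mapsto H_dS+SH_d^T-im_dS$ multiplies the
entry $(j,k)$ by $i(j+k-m)_d$. The projector onto $\mathcal J$ acts separately on each set
$\{j+k=l\}$. The map of Step 5 is thus well-conditioned, and $S_m$ is proportional to
$GJ_mG^T$. In particular $S_0^{-1}$ has moderate norm.

The matrix $J_{e_d}J_0^{-1}$ is the shift by $e_d$, truncated to $\Lambda$. So
$U_dg_k=\zeta_dg_{k+e_d}$ and $\overline{U_d}\,g_k=\overline{\zeta_d}\,g_{k-e_d}$ for a scalar
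$\zeta_d$, with the convention $g_k=0$ outside $\Lambda$. Before normalization, $|\zeta_d|$ and
its inverse are moderate. Since
$\tr(U_d\overline{U_d})=|\zeta_d|^2|\Lambda\cap(\Lambda+e_d)|$, the normalization is stable and
gives $\zeta_d=e^{i\tau_d}$ with $\tau_d$ real.

\paragraph{Step 6}
The stacked matrix $(H_d)_d$ is well-conditioned, with kernel spanned by $g_0$. So
$\hat g_0=sg_0$ with $|s|\in[\kappa^{-1},\kappa]$, and $\hat g_k=se^{ik\cdot\tau}g_k$. This
operator is equivalent to $G$.

After conjugation by $G$, the matrices $U_d$ and $\overline{U_d}$ are contractions. If each of
at most $DR$ contractions is perturbed by $\delta\leq1/(DR)$, their product changes by at most
$(1+\delta)^{DR}-1\leq2DR\delta$. The last step is therefore stable as well. \qed

\subsection{Proof of Theorem \ref{thm:accuracy}}

Let $\Gamma=\kappa MN$, $B=(b_n)$, $\vartheta=(G,\log|w|,X)$ and
$\Yc(\vartheta)=(w_nGv(x_n))_n$. Let $\mathcal G$ be the space of increments allowed in the
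Gauss--Newton step, and $\mathcal D(\vartheta)$ the restriction of $d\Yc(\vartheta)$ to
$\mathcal G$.

\paragraph{The linearized problem}
Take $\dot\vartheta\in\mathcal G$ and $\dot Y=\mathcal D(\bar\vartheta)\dot\vartheta$. Define the
affine functions
\[
\ell_n(k)=\dot w_n/\bar w_n+ik\cdot\dot x_n,
\]
which sum to zero over $n$. With the norm $\|\ell\|^2=P^{-1}\sum_\Lambda|\ell(k)|^2$, we have
\begin{equation}\label{eq:norm}
\|\ell_n\|^2\geq(\dot w_n/\bar w_n)^2+cR^2|\dot x_n|^2.
\end{equation}
The differential is given by
\begin{equation}\label{eq:diff}
\dot y_n/\bar w_n=\dot Gv(\bar x_n)+\bar G\,\mathrm{diag}(\ell_n)\,v(\bar x_n).
\end{equation}
Apply $\bar G^+$ to it. The coordinate $k$ of the result is
$P^{-1/2}e^{ik\cdot\bar x_n}(\ell_n(k)-\varphi_k(\bar x_n))$, where $\varphi_k$ is a
trigonometric polynomial with frequencies in $\Lambda-k$ that depends linearly on $\dot G$.
Therefore
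\[
\frac1P\sum_{n,k}|\ell_n(k)-\varphi_k(\bar x_n)|^2\leq\kappa^4\|\dot Y\|_F^2.
\]

For each $x$, let $a(x)$ be the orthogonal projection of $k\mapsto\varphi_k(x)$ onto the affine
functions. Write $a(x)=\sum_{m\in\Lambda+\Lambda}a_me^{im\cdot x}$, where each $a_m$ is affine,
and set $r_n=\ell_n-a(\bar x_n)$. By Pythagoras, the left side above equals
\[
\sum_n\|r_n\|^2+\frac1P\sum_{k}\sum_n|\varphi_k(\bar x_n)-a(\bar x_n)(k)|^2.
\]
When $k+m\notin\Lambda$, the coefficient of $e^{im\cdot x}$ in $\varphi_k(x)-a(x)(k)$ is
$-a_m(k)$. We apply \eqref{eq:MZ}, Parseval's identity and Proposition \ref{prop:korn} to the
second sum, and get
\begin{equation}\label{eq:energy}
\sum_n\|r_n\|^2+N\sum_{m\neq0}\frac{|m|}R\|a_m\|^2\leq C\kappa^5\|\dot Y\|_F^2.
\end{equation}

Since the $\ell_n$ sum to zero, the family $(\ell_n)$ is obtained by centring the family
$(r_n+\sum_{m\neq0}a_me^{im\cdot\bar x_n})_n$. Consider this linear map of $(r,a)$, and give its
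domain the norm whose square is the left side of \eqref{eq:energy}. By \eqref{eq:MZ}, its
squared operator norm is at most $C\kappa R$. Its squared Frobenius norm is at most
\[
C\Big(N+\sum_{0<|m|\leq2R}\frac R{|m|}\Big)\leq C(N+R^D)\leq CN.
\]
Here we used $D\geq2$, and $N\geq P$, which follows from \eqref{eq:MZ}. Finally,
\eqref{eq:MZ} and \eqref{eq:diff} give
\begin{equation}\label{eq:Gdot}
\frac1P\|\dot G\|_F^2=\int\|\dot Gv(x)\|_2^2\,dx
\leq\frac{2\kappa^3}N\Big(\|\dot Y\|_F^2+\sum_n\|\ell_n\|^2\Big).
\end{equation}
In particular $\mathcal D(\bar\vartheta)$ is injective, and
$\|\mathcal D(\bar\vartheta)^+\|_{2\to2}\leq\Gamma^C$.

\paragraph{The effect of the noise}
Take $\dot\vartheta=\mathcal D(\bar\vartheta)^+B$. Then $\dot Y$ is the orthogonal projection of
$B$ onto a space of dimension at most $MP+(D+1)N$. By the above, the linear map
$\mathcal L:B\mapsto(\ell_n)$ satisfies
\[
\|\mathcal L\|_F^2\leq C\kappa^5N,\qquad\|\mathcal L\|_{2\to2}^2\leq C\kappa^6R.
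\]
By Gaussian concentration \cite[Theorem 5.6]{BLM}, any linear map $\mathcal M$ satisfies
$\|\mathcal MB\|\leq\sigma(\|\mathcal M\|_F+t\|\mathcal M\|_{2\to2})$ with probability at least
$1-e^{-t^2/2}$. We use this three times with $t^2=2N/R$. With probability at least
$1-3e^{-N/R}$,
\[
\sum_n\|\ell_n\|^2\leq C\kappa^6\sigma^2N,\qquad
\|\dot Y\|_F^2\leq C\sigma^2(MP+N),\qquad\|B\|_F^2\leq C\sigma^2MN.
\]
By \eqref{eq:norm} and \eqref{eq:Gdot}, the increment $\dot\vartheta$ then obeys the bounds
\eqref{eq:loc} and \eqref{eq:oper}.

\paragraph{The nonlinear remainder}
We work on the same event. The tensor $\hat F$ is within $\Gamma^C\sigma$ of \eqref{eq:F} for the
measure $\frac1N\sum_n\bar w_n^4\delta_{\bar x_n}$, which satisfies \eqref{eq:MZ} with constant
$\kappa^5$. By Theorem \ref{thm:algo}, the starting point $\vartheta^0$ is within $\Gamma^C\sigma$
of a triple $\vartheta'$ equivalent to $\bar\vartheta$. After a translation and a rescaling of size
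at most $\Gamma^C\sigma$, we may assume $\vartheta'-\vartheta^0\in\mathcal G$.

The equivalence that sends $\vartheta'$ to $\bar\vartheta$ is affine in our variables. It preserves
$\Yc$, and its linear part preserves $\mathcal G$. It thus commutes with the Gauss--Newton step.
Its linear part has norm at most $C\kappa$, so we may assume $\vartheta'=\bar\vartheta$.

Near $\bar\vartheta$, the first two derivatives of $\Yc$ are bounded by $\Gamma^C$. Taylor's formula
and the bound on $\mathcal D(\bar\vartheta)^+$ give
\begin{align*}
\hat\vartheta&=\vartheta^0+\mathcal D(\vartheta^0)^+
\big(\Yc(\bar\vartheta)+B-\Yc(\vartheta^0)\big)\\
&=\bar\vartheta+\mathcal D(\bar\vartheta)^+B+O(\Gamma^C\sigma^2).
\end{align*}
If the exponent in the hypothesis on $\sigma$ is large enough, the remainder has norm at most
$\sigma/R$. It then only changes the constants in \eqref{eq:loc} and \eqref{eq:oper}. \qed

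\subsection{Proof of Corollary \ref{cor:dense}}

The cumulant of order $q$ of the Poisson sum is $\int w^q(\bar Gv(x))^{\otimes q}d\nu$, and the
Gaussian noise has no cumulant of order above two. The fourth cumulant of $y$ is therefore
$\lambda F$. The same formulas bound the moments of $y-\mathbb Ey$ up to order eight by $\Gamma^C$.

By Chebyshev's inequality and a union bound, with probability at least $1-\eta$, all the empirical
moments of $y-\mathbb Ey$ up to order four are within $\Gamma^C(\eta N)^{-1/2}$ of their
expectations. The empirical fourth cumulant does not change when the data are shifted, so it is a
fixed polynomial in these moments. It is thus within $\Gamma^C(\eta N)^{-1/2}$ of $\lambda F$. The
output of the algorithm does not change when its input is divided by $\lambda$, and Theorem
\ref{thm:algo} applies. \qed

\end{document}
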